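\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\title[New Q-Newton's method selects the sharpest minima]{New Q-Newton's method selects the sharpest minima of a ruled valley}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
New Q-Newton's method, due to Truong, To, Nguyen, Nguyen, Nguyen and Helmy, is the iteration $z_{n+1}=z_n-|A_n|^{-1}\nabla f(z_n)$ with $A_n=\nabla^2f(z_n)+\delta\|\nabla f(z_n)\|^2Id$. It avoids non-degenerate saddle points, and every non-degenerate local minimum attracts it. We ask which minima it can reach when the minima form a Morse--Bott manifold.

Suppose that this manifold is a hypersurface whose Gauss map has constant rank, so that it is ruled by affine leaves. We show that along each leaf the method runs a copy of itself on the reciprocal of the non-zero Hessian eigenvalue. Hence it is drawn to the sharpest minima of the leaf, and it almost surely avoids the flattest ones. On a generic affine manifold of minima of codimension $k\geq2$ and dimension at least $2k-1$, it almost surely avoids every point.
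\end{abstract}

\maketitle

\section{Introduction}

When a model has superfluous parameters or symmetries, the minima of its cost function come in continuous families. For example, the global minima of an overparametrised two-layer neural network can form a union of affine subspaces \cite{simsek}. All members of such a family have the same cost, but their Hessians differ. One would like to know which of them an iterative method returns.

This paper studies that question for New Q-Newton's method \cite{NQN}. Let $f:\R^m\to\R$ be $C^\infty$, let $\alpha>0$, and let $\delta_0,\dots,\delta_m$ be distinct real numbers. The method is
\[
z_{n+1}=z_n-|A_n|^{-1}\nabla f(z_n),\qquad A_n=\nabla^2f(z_n)+\delta_j\|\nabla f(z_n)\|^{1+\alpha}Id,
\]
where $|A|=\sqrt{A^2}$ and $j$ is the first index for which $A_n$ is invertible. A sequence which hits a critical point stays there. The experiments of \cite{NQN} use $\alpha=1$. We say that a statement holds {\bf for random $\delta_0$ and $z_0$} if, for Lebesgue almost every $\delta_0$, it holds for almost every $z_0$.

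By \cite[Theorem 1.1]{NQN}, the method almost surely avoids non-degenerate saddle points, and it converges to any non-degenerate local minimum from all nearby points. One might expect that near a family of minima it simply drops onto a nearby member. We will see that it can move far along the family, and that it can {\bf avoid minima} as it avoids saddle points.

A {\bf valley} is an embedded submanifold $M\subset\R^m$ of codimension $k\geq1$, consisting of critical points of $f$, such that $\nabla^2f(p)$ is positive definite on the normal space $N_p$ for every $p\in M$. The valley is {\bf ruled} if it is smoothly foliated by open pieces of $l$-dimensional affine subspaces, called leaves, along each of which $N_p$ is constant. There are three basic examples.
\begin{itemize}
\item An open subset of an affine subspace is ruled, with $l=m-k$. We call it an {\bf affine valley}.
\item A cone is ruled by its rays.
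\item A hypersurface whose Gauss map has constant rank is ruled by the level sets of that map \cite{chern-lashof}. Here $l=0$ is allowed. On any hypersurface, the rank is locally constant on a dense open set.
\end{itemize}
For $\xi\in N_p$ and $q$ in the leaf through $p$, put
\[
c_\xi(q)=\langle(\nabla^2f(q)|_{N_q})^{-1}\xi,\xi\rangle .
\]
Small values of $c_\xi$ correspond to sharp minima. We write $\nabla_L$ and $\nabla_L^2$ for the gradient and Hessian along a leaf. Our first result holds for all initial points and all $\delta_j$.

\begin{theorem}\label{T1}
Let $M$ be a ruled valley and $\alpha\geq1$. If a sequence $z_n\notin M$ constructed by New Q-Newton's method converges to $p\in M$, then $\nabla_Lc_\xi(p)=0$ for some unit vector $\xi\in N_p$.
\end{theorem}

If $k=1$, the Hessian at $p\in M$ has a single non-zero eigenvalue $b(p)$, the {\bf sharpness}. Put $c=1/b$, and let $\kappa_1,\dots,\kappa_l$ be the eigenvalues of $\nabla^2_Lc(p)$. The following is our main result.

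\begin{theorem}\label{T2}
Let $\alpha=1$. Let $M$ be a valley of codimension $1$ whose Gauss map has constant rank, ruled by the level sets of that map.

1) Let $p\in M$, with $\kappa_i\neq2\delta_0$ for all $i$. As $z_0\notin M$ tends to $p$, the next iterate $z_1$ tends to
\begin{equation}\label{limitmap}
p-|\nabla_L^2c(p)-2\delta_0Id|^{-1}\nabla_Lc(p).
\end{equation}

2) For random $\delta_0$ and $z_0$, the sequence $\{z_n\}$ never hits $M$, and if it converges to $p\in M$ then
\begin{equation}\label{necessary}
\nabla_Lc(p)=0\quad\text{and}\quad 0\leq\kappa_i\leq2|\kappa_i-2\delta_0|\ \text{ for all } i.
\end{equation}
In particular $\nabla_Lb(p)=0$ and $\nabla_L^2b(p)\leq0$.

3) Conversely, let $\delta_0$ be arbitrary and let $p$ satisfy \eqref{necessary} with strict inequalities. Then every sequence starting close enough to $p$ either hits $M$, or converges to a nearby point of $M$ which is a non-degenerate local maximum of $b$ on its leaf. In an affine valley this limit is $p$ itself. If $\delta_0=0$, the convergence is R-quadratic.
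\end{theorem}

Formula \eqref{limitmap} is a step of New Q-Newton's method, with a constant shift, for the function $1/b$. Thus the method maximises the sharpness along the leaves. It does so without evaluating the third and fourth derivatives of $f$ which enter \eqref{limitmap}. When $\delta_0\leq0$, part 3) applies to every non-degenerate local maximum of $b$ on a leaf.

\begin{corollary}\label{C1}
Let $f(x,y)=\frac12(1+y^2)x^2$ and $\alpha=1$. Then $\|\nabla f\|^2\geq2f$, and all critical points of $f$ are global minima. Nevertheless, for random $\delta_0$ and $z_0$, New Q-Newton's method does not converge.
\end{corollary}

In higher codimension, even the points allowed by Theorem \ref{T1} can all be unstable. Let $M\subset\{x=0\}$ be an affine valley, where $(x,y)\in\R^k\times\R^l$. Let $\mathcal P$ be the space of symmetric $k\times k$ matrices whose entries are polynomials in $y$ of degree at most $2$. For $\Lambda\in\mathcal P$, put
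\[
f_\Lambda=f+\tfrac12\langle\Lambda(y)x,x\rangle .
\]
The set $M_\Lambda$ of points of $M$ at which $\partial_x^2f_\Lambda$ is positive definite is a valley of $f_\Lambda$.

\begin{theorem}\label{T3}
Let $\alpha=1$, $k\geq2$ and $l\geq2k-1$. For almost every $\Lambda\in\mathcal P$ the following holds. For random $\delta_0$ and $z_0$, New Q-Newton's method applied to $f_\Lambda$ converges to {\bf no point} of $M_\Lambda$.
\end{theorem}

{\bf New contribution in this paper:} At distance $r$ from a ruled valley, the Hessian has $l$ eigenvalues of size $O(r^2)$. The corresponding components of the gradient are also $O(r^2)$. Their quotient is a step of finite length, which we compute in the limit $r\to0$. The resulting map can be singular at the very points that we must study, so the stable manifold theorem used in \cite{NQN} does not apply there. We instead keep the step as an extra unknown, and count the roots of a matrix pencil.

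{\bf The role of the exponent and of the curvature:} The condition $\alpha\geq1$ in Theorem \ref{T1} is sharp, see Proposition \ref{P1}. Straight lines in the valley are also essential. If the Gauss--Kronecker curvature does not vanish, then $l=0$, and part 3) of Theorem \ref{T2} applies to every point of $M$.

Section 2 reviews related work. Section 3 contains the proofs. Section 4 gives examples and lists the cases which remain open.

\section{Overview of the literature}

\subsection{Brief review of methods using the absolute value of the Hessian}
For $\delta_0=0$ and an invertible Hessian, the step above is the saddle-free Newton step \cite{dauphin}. Versions with stronger regularisation have complexity guarantees \cite{paternain,simpson-becker}. For uncountable critical sets, Truong \cite[Theorem 1.2]{BNQN} proves that bounded sequences of a backtracking version converge when $\mu(1+\tau)<1$. Here $\mu$ is the \L ojasiewicz exponent and the shift has size $\|\nabla f\|^\tau$. This requires $\tau<1$, whereas $\tau=1+\alpha$ in \cite{NQN}. These results do not say which minimum is the limit.

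\subsection{Brief review of Newton's method near non-isolated solutions}
The closest work is that of Rebjock and Boumal \cite{rebjock-boumal}. They show that for $C^2$ functions the valley condition is locally equivalent to the Polyak--\L ojasiewicz inequality, and that cubic regularisation converges quadratically to a nearby minimum. They also observe that one Newton step can throw a point far from a valley. The function in Corollary \ref{C1} is taken from their example.

Izmailov, Solodov and their coauthors found that Newton-type methods are attracted to \emph{critical} solutions, where the local error bound fails \cite{izmailov-uskov,IKS}. They also showed that convergence to non-critical Lagrange multipliers imposes restrictive conditions \cite{izmailov-solodov}, and Theorem \ref{T1} is a result of that kind. The attraction in Theorem \ref{T2} is a different effect, because the error bound holds at every point of a valley.

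\subsection{Brief review of the selection of minima}
Several first order methods drift towards {\bf flat} minima, through noise \cite{li-wang-arora} or through oscillation across the valley \cite{arora-li-panigrahi,caporali}. Experiments in \cite{sassha} indicate that approximate second order methods end at sharper minima than stochastic gradient descent. We know of no earlier theorem showing that a deterministic Newton-type method maximises the sharpness.

\section{The method near a valley: main lemmas and proofs}

\subsection{Coordinates, and proof of Theorem \ref{T1}}
Fix a point $p$ of a ruled valley $M$. Let $\psi(a)$, $a\in\R^{m-k-l}$, parametrise a transversal to the leaves in $M$, with $\psi(0)=p$. Choose smooth matrices $V=V(a)$ and $N=N(a)$ whose columns are orthonormal bases of, respectively, the direction of the leaf through $\psi(a)$ and the normal space along that leaf. Then
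\[
Z(a,y,x)=\psi(a)+Vy+Nx
\]
is a chart near $p$ in which $M=\{x=0\}$. In an affine valley there is no variable $a$.

Put $B(a,y)=N^T\nabla^2f(Z(a,y,0))N$ and $C=B^{-1}$. We identify $\xi\in\R^k$ with $N\xi$, so that $c_\xi=\langle C\xi,\xi\rangle$. Below, $\nabla c_\xi$ and $\nabla^2c_\xi$ are derivatives in $y$. We write points near $p$ as
\[
z=Z(a,y,rC(a,y)\xi),\qquad r\in\R\text{ small},\quad \tfrac12\leq\|\xi\|\leq2,
\]
and we set
\[
g=\nabla f(z),\quad H=\nabla^2f(z),\quad W=\partial_y(C\xi),\quad X=\partial_yz=V+rNW.
\]
Note that $W^T\xi=\nabla c_\xi$.

{\bf Convention.} The symbol $O(r^j)$ means $r^j\phi$, where $\phi$ is a function of $(a,y,\xi,r)$ which is smooth up to $r=0$ on each of the sides $r>0$ and $r<0$. It may also depend smoothly on the variable $s$ introduced below. In particular, a term $O(r)$ is locally Lipschitz.

\begin{lemma}\label{L1}
We have $g=rN\xi+O(r^2)$ and $HX=O(r^2)$. Moreover,
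\[
X^Tg=\tfrac{r^2}{2}\big(\nabla c_\xi+O(r)\big),\qquad V^THX=-\tfrac{r^2}{2}\big(\nabla^2c_\xi+O(r)\big).
\]
\end{lemma}

\begin{proof}
On $M$ the Hessian is symmetric and vanishes on tangent vectors, so $\nabla^2f\,N=NB$ there. Taylor's formula gives $g=rN\xi+r^2e$ with $e$ smooth. At $r=0$ we have, for $v\in\R^l$,
\[
\langle e,Vv\rangle=\tfrac12D^3f[Vv,NC\xi,NC\xi]=\tfrac12\langle(\partial_vB)C\xi,C\xi\rangle=-\tfrac12\partial_vc_\xi .
\]
Thus $V^Te=-\frac12\nabla c_\xi+O(r)$. Since $V^TN=0$, we get
\[
X^Tg=r^2(V^Te+W^T\xi)+O(r^3),
\]
which is the first formula. The vector $rN\xi$ does not depend on $y$. Differentiating $g$ in $y$ therefore gives $HX=r^2\partial_ye$, and the other assertions follow.
\end{proof}

In particular, all critical points of $f$ near $p$ lie in $M$.

\begin{proof}[Proof of Theorem \ref{T1}]
For large $n$, write $z_n$ in the above form with $\|\xi_n\|=1$. Since $\alpha\geq1$, Lemma \ref{L1} gives $\|A_nX\|\leq\mathrm{const}\cdot r_n^2$. Also
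\[
X^Tg=(A_nX)^TA_n^{-1}g,\qquad \|A_n^{-1}g\|=\|z_{n+1}-z_n\|.
\]
Dividing by $r_n^2$, we obtain
\[
\|\nabla c_{\xi_n}(a_n,y_n)\|\leq\mathrm{const}\cdot(\|z_{n+1}-z_n\|+|r_n|)\longrightarrow0 .
\]
Hence {\bf every} cluster point $\xi$ of $\{\xi_n\}$ satisfies $\nabla_Lc_\xi(p)=0$.
\end{proof}

\subsection{One step of the method}
We use the fact that the spectral projection of a smooth symmetric matrix onto an isolated group of eigenvalues is smooth \cite{kato}.

\begin{lemma}\label{L2}
Let $M$ be an affine valley, or a hypersurface as in Theorem \ref{T2}. Let $A=H+\delta\|g\|^2Id$. There are a symmetric matrix and a vector
\[
\tilde K=\nabla^2c_\xi-2\delta\|\xi\|^2Id+O(r),\qquad \tilde G=\nabla c_\xi+O(r)
\]
such that, for small $r\neq0$, the matrix $A$ is invertible if and only if $\tilde K$ is. In that case let $w=|A|^{-1}g$, and define $s\in\R^l$ by
\begin{equation}\label{eq:s}
|\tilde K|s=\tilde G .
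\end{equation}
Then $\|s\|\leq\|w\|$ and $w=Vs+O(r)$. If $s$ is small, then $z-w=Z(a',y',x')$ with
\begin{equation}\label{eq:step}
a'=a+O(r),\qquad y'=y-s+O(r),\qquad x'=r\big(-Ws+O(r)\big).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: splitting the spectrum.} At $r=0$, the matrix $A$ has $k$ positive eigenvalues and its kernel is the tangent space. Let $P_2$ be the spectral projection which continues these $k$ eigenvalues. Then $A(Id-P_2)=rA_1$ with $A_1$ smooth and symmetric.

At $r=0$, the matrix $A_1$ vanishes on the normal space. For tangent vector fields $v,v'$ it satisfies
\[
\langle A_1v,v'\rangle=D^3f[NC\xi,v,v']=-\langle\partial_vv',N\xi\rangle .
\]
The last equality comes from differentiating $\nabla^2f\,v'=0$ along $v$. So at $r=0$, the matrix $A_1$ is minus the second fundamental form in the direction $N\xi$. In both of our cases, the kernel of this form is exactly the range of $V$.

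Let $P_1$ be the spectral projection of $A_1$ which continues its non-zero eigenvalues at $r=0$. In the affine case $P_1=0$. Put $P_0=Id-P_1-P_2$. The three projections are smooth, mutually orthogonal and commute with $A$. The projection $P_0$ has rank $l$, and $P_1N=O(r)$.

By Lemma \ref{L1}, we can write $AX=r^2Q$ with $Q$ smooth and
\[
V^TQ=-\tfrac12\nabla^2c_\xi+\delta\|\xi\|^2Id+O(r).
\]
Now $A$ is smoothly invertible on the range of $P_2$, and $A_1=A/r$ is smoothly invertible on the range of $P_1$. Together with $g=rN\xi+O(r^2)$, this gives
\begin{equation}\label{eq:small}
P_2X=O(r^2),\qquad P_1X=O(r),\qquad P_1g=O(r^2).
\end{equation}

{\bf Step 2: the smallest eigenvalues.} By \eqref{eq:small}, we have $X^TP_0X=Id+O(r^2)$. Hence
\[
U=P_0X(X^TP_0X)^{-1/2}=X-P_1X+O(r^2)
\]
is an isometry from $\R^l$ onto the range of $P_0$. Using \eqref{eq:small} again,
\[
U^TAU=r^2U^TQ\,(X^TP_0X)^{-1/2}=r^2\big(V^TQ+O(r)\big),\qquad U^Tg=X^Tg+O(r^3).
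\]
Define $\tilde K$ and $\tilde G$ by
\begin{equation}\label{eq:KG}
U^TAU=-\tfrac{r^2}2\tilde K,\qquad U^Tg=\tfrac{r^2}2\tilde G .
\end{equation}
They have the stated form, and the assertion on invertibility follows. Moreover $P_0w=Us$, so $\|s\|\leq\|w\|$.

{\bf Step 3: the new point.} The other two components of $w$ are
\[
P_2w=rNC\xi+O(r^2),\qquad P_1w=|r|^{-1}|A_1|^{-1}P_1g=O(r),
\]
where $|A_1|$ is inverted on the range of $P_1$. So $w=Vs+O(r)$, and
\[
z-w=Z(a,y-s,0)-rNWs+P_1(Xs-w)+O(r^2).
\]
The term $P_1(Xs-w)$ is $O(r)$. Its image under $N^T$ is $O(r^2)$, because $N^TP_1=O(r)$. The normal space is constant along the leaf, so the differential of the coordinate $x$ at $Z(a,y-s,0)$ is $N^T$. Applying Taylor's formula to $Z^{-1}$ at this point gives \eqref{eq:step}.
\end{proof}

\subsection{Two lemmas on sets of measure zero}
The first lemma is essentially the Claim in the proof of \cite[Theorem 1.1]{NQN}, see also \cite{riemannian}. We include a proof, which follows their idea.

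\begin{lemma}\label{L3}
Let $\alpha=1$. Almost every $\delta_0$ has the following property. For every null set $\mathcal Z\subset\R^m$ and almost every $z_0$, the sequence $\{z_n\}$ never meets $\mathcal Z$, and it uses $\delta_0$ at every non-critical iterate.
\end{lemma}

\begin{proof}
Put $A(z,\delta)=\nabla^2f(z)+\delta\|\nabla f(z)\|^2Id$ and $F_\delta(z)=z-|A(z,\delta)|^{-1}\nabla f(z)$. Fix a non-critical point $z$. The finitely many $\delta$ for which $A(z,\delta)$ is singular cut $\R$ into open intervals. On one such interval, the number $j$ of negative eigenvalues of $A(z,\delta)$ is constant.

Let $\Pi$ be the spectral projection of $\nabla^2f$ onto its $j$ lowest eigenvalues. It is smooth near $z$ and independent of $\delta$. For $\delta$ in the interval, we have $|A|^{-1}=A^{-1}(Id-2\Pi)$ near $z$. So $DF_\delta(z)$ agrees on the interval with a rational function of $\delta$. This function tends to $Id$ as $\delta\to\infty$, since $A^{-1}$ and its derivative in $z$ tend to $0$. Hence $\det DF_\delta(z)=0$ for only finitely many $\delta$.

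By Fubini's theorem, for almost every $\delta_0$ the map $F_{\delta_0}$ is a local diffeomorphism on an open set $\Omega$ of full measure in $\{\nabla f\neq0\}$. The sets
\[
\mathcal Z_0=\mathcal Z\cup(\{\nabla f\neq0\}\setminus\Omega),\qquad \mathcal Z_{i+1}=\Omega\cap F_{\delta_0}^{-1}(\mathcal Z_i)
\]
are then null. Any $z_0$ outside their union has the required property.
\end{proof}

The second lemma is the classical invariant cone argument, written for implicit recurrences.

\begin{lemma}\label{L4}
Let $E,D$ be real $q\times q$ matrices. Assume that $\chi(\lambda)=\det(\lambda E-D)$ is not identically zero and has $d$ roots in the closed unit disc, counted with multiplicity. Then there is $\epsilon>0$ with the following property. Let $\mathcal U\subset\R^q$ be bounded and let $R:\mathcal U\times\mathcal U\to\R^q$ be $\epsilon$-Lipschitz. Then the initial terms of the infinite sequences in $\mathcal U$ satisfying
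\[
Eu_{n+1}=Du_n+R(u_n,u_{n+1})
\]
form a set of Hausdorff dimension at most $d$.
\end{lemma}

\begin{proof}
By Weierstrass' normal form \cite[Chapter XII]{gantmacher}, linear changes of the variables and of the equations turn $\lambda E-D$ into $\mathrm{diag}(\lambda Id-J,\lambda J_0-Id)$ with $J_0$ nilpotent. Split off the part of $J$ with eigenvalues outside the closed unit disc, and invert it. With $u=(u^-,u^+)$ and $u^-\in\R^d$, the recurrence becomes
\[
u^-_{n+1}=J_-u^-_n+R_-,\qquad u^+_n=J_+u^+_{n+1}+R_+ .
\]
Here $J_-$ has spectral radius at most $1$, and $J_+$ has spectral radius less than $1$.

Choose norms with $\|J_-\|\leq\mu$ and $\|J_+\|\leq\nu$, where $\nu<1$ and $\mu\nu<1$. Give $u$ the maximum of the two norms. Let $\epsilon'$ be a Lipschitz constant for $R_\pm$ in each argument. If $\epsilon$ is small, we can take $\epsilon'$ so small that
\[
\gamma:=\frac{1-\epsilon'}{\nu+\epsilon'}>\max\Big\{1,\frac{\mu+\epsilon'}{1-\epsilon'}\Big\}.
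\]

Let $\Delta_n$ be the difference of two solutions, and suppose that $\|\Delta^+_n\|>\|\Delta_n^-\|$. The second equation gives $\|\Delta_{n+1}\|\geq\gamma\|\Delta_n\|$. If we had $\|\Delta_{n+1}\|=\|\Delta^-_{n+1}\|$, the first equation would give $(1-\epsilon')\|\Delta_{n+1}\|\leq(\mu+\epsilon')\|\Delta_n\|$, a contradiction. So $\|\Delta^+_{n+1}\|>\|\Delta^-_{n+1}\|$. By induction the differences are unbounded, which is impossible.

Therefore $\|\Delta_0^+\|\leq\|\Delta_0^-\|$, and the initial terms lie on a Lipschitz graph over a subset of $\R^d$.
\end{proof}

{\bf How Lemma \ref{L4} will be used.} We will regard \eqref{eq:s} and \eqref{eq:step} as a recurrence near the origin, with $s$ among the unknowns and with $r=\sigma\rho$ for a small constant $\sigma>0$. The linear part will not depend on $\sigma$. The remainder will be a sum of terms of three kinds:
\begin{itemize}
\item terms $O(r)$, whose Lipschitz constant in the new variables is at most a constant times $\sigma$;
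\item smooth terms vanishing to second order at the origin;
\item products of two Lipschitz functions which vanish at the origin.
\end{itemize}
So the remainder is $\epsilon$-Lipschitz if we choose first $\sigma$, and then the ball $\mathcal U$, small enough.

The term $(|\tilde K|-|\tilde K(0)|)s$ is of the third kind, even when $\tilde K(0)$ is singular. Indeed, if $e_i$ and $e_j'$ are orthonormal eigenbases of symmetric matrices $S$ and $S'$, with eigenvalues $\lambda_i$ and $\lambda_j'$, then
\[
\langle(|S|-|S'|)e_i,e'_j\rangle=(|\lambda_i|-|\lambda_j'|)\langle e_i,e_j'\rangle .
\]
Hence $S\mapsto|S|$ is $1$-Lipschitz for the Frobenius norm.

\subsection{Valleys of codimension one}

\begin{proof}[Proof of Theorem \ref{T2}]
We take $\xi=1$ and allow $r$ to have either sign. Then $c_\xi=c$ and $r=bx$. The last equation in \eqref{eq:step} reads
\begin{equation}\label{eq:r}
r'=r\,b(a',y')\big(-\langle\nabla c,s\rangle+O(r)\big).
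\end{equation}
Write $K=\nabla^2c(0,0)$.

1) Near $p$, the matrix $\tilde K$ with $\delta=\delta_0$ is invertible, so the method uses $\delta_0$. The assertion follows from \eqref{eq:s} and $w=Vs+O(r)$.

2) Take $\delta_0\neq0$ as in Lemma \ref{L3}. Call $p\in M$ \emph{bad} if $\nabla_Lc(p)=0$ but one of the inequalities in \eqref{necessary} fails. At a bad point, equations \eqref{eq:s}, \eqref{eq:step} and \eqref{eq:r} form a recurrence in $u=(a,y,s,\rho)$. Its linear part is
\[
a'=a,\qquad y'=y-s,\qquad \rho'=0,\qquad 0=|K-2\delta_0Id|s-Ky-Ta
\]
for some matrix $T$. Therefore
\[
\chi(\lambda)=\pm\lambda(\lambda-1)^{m-1-l}\prod_{i=1}^l\big((\lambda-1)|\kappa_i-2\delta_0|+\kappa_i\big).
\]
Since $\delta_0\neq0$, no factor vanishes identically. The $i$-th factor of the product has a root in the closed unit disc exactly when $0\leq\kappa_i\leq2|\kappa_i-2\delta_0|$. Hence $d\leq m-1$.

The point $z$ is a smooth function of $u$, and $\|s_n\|\leq\|z_{n+1}-z_n\|$. So Lemma \ref{L4} gives an open neighbourhood $O_p$ of $p$ and a null set $\mathcal Z_p$ with the following property: every sequence which stays in $O_p\setminus M$ and always uses $\delta_0$ starts in $\mathcal Z_p$.

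As in \cite{panageas}, we cover the bad points by countably many of the $O_p$. Apply Lemma \ref{L3} to the union of $M$ and the corresponding sets $\mathcal Z_p$. For almost every $z_0$, the sequence never hits $M$ and has no tail contained in one of these $O_p$. So it does not converge to a bad point. Together with Theorem \ref{T1}, this gives \eqref{necessary}. Finally, $\nabla_L^2c=-b^{-2}\nabla_L^2b$ wherever $\nabla_Lc=0$.

3) Here $K$ is positive definite. By the implicit function theorem, the critical points of $c(a,\cdot)$ near $p$ form a smooth transversal to the leaves. They are non-degenerate local maxima of $b$ on their leaves. We let $\psi$ parametrise this transversal, so that $\nabla c(a,0)=0$ for all small $a$.

The strict inequalities say that $K-2\delta_0Id$ is invertible, and that the symmetric matrix $Id-|K-2\delta_0Id|^{-1}K$ has norm less than $1$. By Lemma \ref{L2} and \eqref{eq:r}, there are constants $\beta<1$ and $L$ such that, near $p$,
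\[
\|a'-a\|\leq L|r|,\qquad \|y'\|\leq\beta\|y\|+L|r|,\qquad |r'|\leq L|r|(\|y\|^2+|r|)\leq|r|/2 .
\]
By induction, a sequence starting close enough to $p$ stays in the region where these inequalities hold. If it never hits $M$, then $r_n\to0$, $y_n\to0$, and $a_n$ converges. This proves the convergence statement.

If $\delta_0=0$, then $s=(\nabla^2c)^{-1}\nabla c+O(r)$. The usual estimate for Newton's method gives $\|y'\|\leq L(\|y\|^2+|r|)$, after increasing $L$. Put $\varepsilon_n=\|y_n\|+|r_n|^{1/2}$. Then $\varepsilon_{n+1}\leq\mathrm{const}\cdot\varepsilon_n^2$ and $\|z_n-\lim z_j\|\leq\mathrm{const}\cdot\varepsilon_n$, which is R-quadratic convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\|\nabla f\|^2\geq(1+y^2)^2x^2\geq2f$, and the critical set is the affine valley $\{x=0\}$. The limit of a convergent sequence is a critical point, because $\|\nabla f(z_n)\|\leq\|A_n\|\,\|z_{n+1}-z_n\|$. The only critical point of $c(y)=1/(1+y^2)$ is $y=0$, and $c''(0)=-2$. So no point satisfies \eqref{necessary}.
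\end{proof}

\subsection{Affine valleys of higher codimension}

\begin{proof}[Proof of Theorem \ref{T3}]
All quantities now refer to $f_\Lambda$. Call a pair $(y,\xi)$, with $(0,y)\in M_\Lambda$ and $\|\xi\|=1$, \emph{stationary} if $\nabla c_\xi(y)=0$. This means that the range of $W$ is contained in $\xi^\perp$.

{\bf Step 1: genericity.} We claim that, for almost every $(\Lambda,\delta_0)$, every stationary pair has the following properties.
\begin{itemize}
\item[(i)] The only stationary pairs with this $y$ are $(y,\pm\xi)$.
\item[(ii)] The range of $W$ is all of $\xi^\perp$.
\item[(iii)] $\ker W\cap\ker(\nabla^2c_\xi(y)-2\delta_0Id)=0$.
\end{itemize}
For fixed $y$, the map from $\Lambda$ to the $2$-jet of $B$ at $y$ is an affine isomorphism. Hence the map from $\Lambda$ to the $2$-jet of $C=B^{-1}$ at $y$ is a local diffeomorphism. Stationarity consists of the $l$ linear equations $\langle\partial_iC\,\xi,\xi\rangle=0$ on this jet.

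If (i) fails, then also $\langle\partial_iC\,\xi',\xi'\rangle=0$ for all $i$ and some unit $\xi'\neq\pm\xi$. In total these are $2l$ independent equations, while $(y,\xi,\xi')$ has $l+2k-2$ parameters.

If (ii) fails, then also $\langle\partial_iC\,\xi,\xi'\rangle=0$ for all $i$ and some unit $\xi'\perp\xi$. In total these are $2l$ independent equations, with $l+2k-3$ parameters.

If (iii) fails, there is a unit $v\in\R^l$ with $\partial_vC\,\xi=0$ and $\langle\partial_i\partial_vC\,\xi,\xi\rangle=2\delta_0v_i$ for all $i$. In total these are $l+(k-1)+l$ independent equations, while $(y,\xi,v)$ has $2l+k-2$ parameters.

Since $l\geq2k-1$, there are more equations than parameters in each case. So the exceptional pairs $(\Lambda,\delta_0)$ lie in smooth images of manifolds of dimension less than $\dim\mathcal P+1$, which proves the claim. By Fubini's theorem, it suffices to treat $\Lambda$ and $\delta_0$ for which (i)--(iii) and the conclusion of Lemma \ref{L3} hold.

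{\bf Step 2: every stationary pair is unstable.} Fix a stationary pair, which after a translation is $(0,\xi_*)$. Denote by $B_*,W_*,K_*$ the values of $B$, $W$ and $\nabla^2c_\xi-2\delta_0Id$ there, and put $h=B_*^{-1}\xi_*$. Since $\langle h,\xi_*\rangle>0$, we have $\R^k=\R h\oplus\xi_*^\perp$.

If the line through $x\neq0$ is close to $\R h$, we can write
\[
x=r(h+t),\qquad t\in\xi_*^\perp\text{ small}.
\]
This is the form used in Lemma \ref{L2}, with $\xi=B(y)(h+t)$. Decompose the vector $-Ws+O(r)$ in \eqref{eq:step} as $\theta h+\eta$, with $\eta\in\xi_*^\perp$. Both $\theta$ and $\eta$ vanish at the origin. If the next point is $x'=r'(h+t')$, then
\[
r'=r\theta,\qquad \theta t'=\eta .
\]
Together with \eqref{eq:s} and the equation for $y'$, this is a recurrence in $u=(y,\rho,s,t)$. Its linear part is
\[
y'=y-s,\qquad\rho'=0,\qquad 0=|K_*|s-2W_*^TB_*t-Ty,\qquad 0=W_*s
\]
for some matrix $T$. The last equation takes values in $\xi_*^\perp$.

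We check that the endomorphism $(s,t)\mapsto(|K_*|s-2W_*^TB_*t,\ W_*s)$ of $\R^l\times\xi_*^\perp$ is invertible. If $(s,t)$ is in its kernel, then
\[
\langle|K_*|s,s\rangle=2\langle B_*t,W_*s\rangle=0 .
\]
So $s\in\ker K_*\cap\ker W_*$, and $s=0$ by (iii). Then $B_*t$ is orthogonal to the range of $W_*$, which contains $t$ by (ii). Since $B_*$ is positive definite, $t=0$.

It follows that $\chi$ has degree exactly $l+1$, and so $d\leq l+1<m$. Lemma \ref{L4} gives a null set and an open neighbourhood of $(0,[h])$ in $\R^m\times\R\mathbb P^{k-1}$ with the following property: a sequence outside $M$ which always uses $\delta_0$, and for which all $(z_n,[x_n])$ lie in this neighbourhood, starts in the null set.

{\bf Step 3: conclusion.} Countably many of these neighbourhoods cover the points of $\R^m\times\R\mathbb P^{k-1}$ which come from stationary pairs. Apply Lemma \ref{L3} to the union of $M$ and the corresponding null sets, and take $z_0$ outside the resulting exceptional set.

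Suppose that $z_n\to(0,y)\in M_\Lambda$. By the proof of Theorem \ref{T1}, every cluster point $\xi$ of $\{\xi_n\}$ makes $(y,\xi)$ stationary. By (i), $[x_n]$ converges to $[C(y)\xi]$. So a tail of $(z_n,[x_n])$ lies in one of the chosen neighbourhoods. The sequence then meets one of the null sets, a contradiction.
\end{proof}

\subsection{Smaller exponents}
For $\alpha<1$ the shift dominates the small eigenvalues, and the selection disappears.

\begin{proposition}\label{P1}
Let $M$ be an affine valley, $p\in M$, $0<\alpha<1$ and $\delta_0\neq0$. Every sequence starting close enough to $p$ converges to a point $z_\infty\in M$, and $\|z_\infty-z_0\|\leq\mathrm{const}\cdot\mathrm{dist}(z_0,M)^{1-\alpha}$.
\end{proposition}

\begin{proof}
Take $\|\xi\|=1$ and $r>0$, and use the proof of Lemma \ref{L2} with $\delta=0$. By \eqref{eq:KG}, both $HP_0$ and $P_0g$ are $O(r^2)$. The shift $\delta_0\|g\|^{1+\alpha}$ does not change the eigenspaces, and it has exact order $r^{1+\alpha}$. So the method uses $\delta_0$, and $P_0w=Us$ with $\|s\|\leq\mathrm{const}\cdot r^{1-\alpha}$.

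Also $\|P_2w-rNC\xi\|\leq\mathrm{const}\cdot r^2$ and $U=V+O(r)$. Therefore
\[
\|y'-y\|\leq\mathrm{const}\cdot\|x\|^{1-\alpha},\qquad\|x'\|\leq\mathrm{const}\cdot\|x\|^{2-\alpha}\leq\|x\|/2 .
\]
The assertion follows by induction and by summing a geometric series.
\end{proof}

\section{Some examples and Conclusions}

\subsection{Some examples}

{\bf Example 1: a long jump.} Let $f(x,y)=x^2/(2+2y^2)$, $\alpha=1$ and $\delta_0=0$. Then $c=1+y^2$, and the map \eqref{limitmap} sends the whole valley to the origin. Fix any $y_0$. If $x_0\neq0$ is small enough, the first step from $(x_0,y_0)$ leaves the global minimum $(0,y_0)$ and arrives next to the sharpest one, $(0,0)$. There part 3) of Theorem \ref{T2} applies.

{\bf Example 2: homogeneous equations.} Let $f=g_1^2+\dots+g_k^2$, where the $g_i$ are real forms of a common degree $d\geq2$. The solutions of $g_1=\dots=g_k=0$ at which the Jacobian has rank $k$ form a valley ruled by rays. Along a ray, $c_\xi(tp)=t^{2-2d}c_\xi(p)$ has no critical point. By Theorem \ref{T1}, for $\alpha\geq1$ the method cannot converge to such a solution, unless it hits one exactly.

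\subsection{Conclusions and Future work}
The preference for sharp minima comes from the absolute value, which was introduced to escape saddle points. By \eqref{eq:KG}, near a non-degenerate maximum of the sharpness on a leaf, the $l$ eigenvalues of the Hessian closest to zero are about $-r^2\kappa_i/2$. They are negative, so the absolute value reverses the step in these directions. For the usual Newton's method, the same computation gives the limit map $p+(\nabla^2_Lc)^{-1}\nabla_Lc$. Every non-degenerate critical point of $c$ on a leaf repels this map, with multiplier $2$.

A line search does not remove the attraction. In part 3) of Theorem \ref{T2}, as $z\to p$ we have
\[
\langle w,g\rangle=r^2(c(p)+o(1)),\qquad f(z)-f(z-w)=\tfrac12r^2(c(p)+o(1)).
\]
So near $p$ the full step satisfies Armijo's condition with any constant less than $1/2$.

{\bf Open questions:} We do not know whether Theorem \ref{T3} holds for $1\leq l<2k-1$. Theorem \ref{T2} does not cover points at which the rank of the Gauss map changes. Our almost sure statements are proven only for $\alpha=1$ and random $\delta_0$, so the choice $\delta_0=0$ would need a substitute for Lemma \ref{L3}. Finally, it would be interesting to describe the cluster sets of the sequences in Theorem \ref{T3}.

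\end{document}
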